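# Logic programming: saturating before or after unfolding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Komendantskaya and Power model a logic program by a lax coalgebra, to which two constructions apply: unfolding into coinductive trees, and saturation under substitution. We ask whether the two commute, comparing the equivalences on atoms that result when trees are observed through a labelling. They do not, and the gap is large. For regular programs, which are alternating tree automata with silent moves written as Horn clauses, saturating first gives an equivalence decidable in polynomial time. Unfolding first gives one that is Ackermann-complete, even when all coinductive trees are finite. Both equivalences are Ackermann-complete for flat programs, whose heads have the form $r(\vec x)$ or $q(f(\vec x))$ with distinct variables, and whose bodies are arbitrary and may contain existential variables. The main ingredient extends the decidability of bisimilarity for first-order grammars from one pair of terms to all the pairs produced by two total deterministic top-down tree transducers.

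## 1. Introduction

The coalgebraic study of first-order logic programs has produced two semantics. Lax semantics assigns to an atom its coinductive tree, which records all derivations by term-matching. Saturated semantics, due to Bonchi and Zanasi [2], allows an arbitrary substitution before every step. Komendantskaya and Power [1] brought the two together. They model a program, existential variables included, by a lax transformation

$$p:At\longrightarrow P_fP_f\textstyle\int At,$$

and they show that saturation is transposition across an adjunction between strict and lax transformations.

Their account raises a question that does not seem to have been pursued. One may *unfold* $p$, using the cofree comonad, and one may *saturate* it. The unfolding is again lax, and their adjunction applies to any lax transformation, so the two constructions can be performed in either order. Does the order matter?

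If every node displays its atom, each semantics is injective for a trivial reason. So, as usual in coalgebra, we observe nodes through a *labelling*. A labelling may hide everything, which gives ordinary behavioural equivalence. It may display selected arguments, or it may forget only which of two programs an atom belongs to. We obtain three equivalences: $\sim$ by unfolding alone, $\approx$ by unfolding and then saturating, and $\simeq$ by saturating and then unfolding. They satisfy ${\simeq}\subseteq{\approx}\subseteq{\sim}$.

**Example 1.** Let Choice be the following program, with constants $c,d$ and with all labels hidden.

1. $u(c)\gets$
2. $a(d)\gets$
3. $l(x)\gets u(x),a(x)$
4. $l(x)\gets v(x),b(x)$
5. $r(x)\gets u(x),b(x)$
6. $r(x)\gets v(x),a(x)$

For every term $t$, the trees of $l(t)$ and $r(t)$ can be matched, so $l(x)\approx r(x)$. But the matching used for $t=c$ differs from that used for $t=d$. If one saturates first, a matching must be chosen while $x$ can still be instantiated, so $l(x)\not\simeq r(x)$.

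An analogous distinction is familiar in process calculi, where closure under contexts at every step gives dynamic or open bisimilarity [3, 4]. Our main result measures its size in logic programming. The two classes of programs below are defined in Section 3, and the program ListNat of [1] belongs to the smaller one.

| | $\sim$ | $\approx$ | $\simeq$ |
|---|---|---|---|
| regular programs | polynomial time | Ackermann-complete | polynomial time |
| flat programs | Ackermann-complete | Ackermann-complete | Ackermann-complete |

Thus, for regular programs, an equivalence with no primitive recursive decision procedure lies between two polynomial ones. Two structural results about flat programs give the upper bounds. Saturating first amounts to adding marks to coinductive trees, the marks being determined by a partition of the unary predicates. After unfolding, the infinite product that defines saturation can be cut down to substitutions of Ackermannian height.

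The closest earlier work concerns first-order grammars. Sénizergues [5] proved their bisimilarity decidable, Jančar [6, 8] gave an explicit algorithm and an Ackermann lower bound, and Jančar and Schmitz [7] proved the matching upper bound. The entry for $\sim$ on flat programs follows from their work once labels and existential variables have been encoded. Our lower bounds adapt Jančar's simulation of reset counters [8], which we fit inside a regular program.

The upper bound for $\approx$ needs more, because it concerns infinitely many pairs of terms. Over unary function symbols a grammar can generate those pairs itself, one symbol at a time, but that device does not extend to trees. We prove that one can decide whether two total deterministic top-down tree transducers produce bisimilar grammar terms on every input. This contains both the problem of [7] and the equivalence problem for such transducers [9]. Related results treat string outputs [10] and unordered forests [11] by polynomial methods. There the outputs are finite and repetitions count, whereas here the outputs denote infinite trees in which equivalent siblings are identified.

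Our argument combines the variable elimination of [5, 6] with a count of dimensions, in the spirit of work on Herbrand equalities [12] and polynomial automata [13]. Its new step handles parameters of unbounded size.

Section 2 defines the three equivalences. Section 3 reduces $\simeq$ to a marked form of $\sim$, and Section 4 translates the latter into first-order grammars. Section 5 bounds the substitutions needed for $\approx$. Section 6 proves the entries of the table and shows that three small relaxations of flatness are undecidable.

## 2. Equivalence of atoms in logic programming

Fix a finite signature $\Sigma$, finitely many predicate symbols, and a finite program $P$. Substitutions move finitely many variables and are written on the right. A *renaming* sends variables to variables, not necessarily injectively. A relation is *equivariant* if it is closed under permutations of the variables.

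As in [1], $\mathcal L_\Sigma$ is the Lawvere theory of $\Sigma$, $Inj$ is the category of natural numbers and injections, and $At(n)$ is the set of atoms with variables among $x_1,\dots,x_n$. In [1], laxness is expressed by an order on finite subsets, and the identifications that this order would force are disregarded. We disregard them too, and work with sets.

For $X:Inj\to Set$, the set $\int X(n)$ is the colimit of $X(m)$ over injections $n\to m$. Every span in $n/Inj$ completes to a commuting square, so two elements agree in the colimit exactly when they have a common image. Hence an element of $\int At(n)$ is a *bound atom* $\nu Z.B$ with free variables among $x_1,\dots,x_n$. Here $Z$ is a finite set of bound variables, which may be renamed apart, and to which unused variables may be added. Substitution avoids capture.

The coalgebra $p$ sends $A$ to the set of all

$$\{(\nu Z.B_1)\sigma,\dots,(\nu Z.B_k)\sigma\}$$

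such that $H\gets B_1,\dots,B_k$ is a clause, $Z$ is its set of existential variables, and $H\sigma=A$. Laxness is the inclusion $p(A)\theta\subseteq p(A\theta)$, which is an equality for permutations.

**Definition 1.** A *labelling* is a natural transformation $\kappa:At\to K$, where $K$ is the functor of atoms over $\Sigma$ and a second finite set of predicates. It is specified by choosing, for each predicate $r$, an atom $\kappa(r(\vec x))$ with variables among $\vec x$. It is *trivial* if $K=1$.

Put $F=P_fP_f\int$. Let $RX(n)=\prod_m X(m)^{\mathcal L_\Sigma(m,n)}$ be the right Kan extension used in [1, 2]. The saturation of a family of maps $h:At\to X$ is $\mathrm{sat}(h):At\to RX$, given by $A\mapsto(\theta\mapsto h(A\theta))$. The right adjoint for lax transformations in [1] is a subobject of $RX$, with the same formula for transposes.

The functors $F$ on $[Inj,Set]$ and $RF$ on $[\mathcal L_\Sigma^{op},Set]$ are accessible, so they have cofree comonads. Unfolding with labels $\kappa$ gives three maps:

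$$\mathrm{unf}(p):At\to C(F)K,\qquad \mathrm{sat}(\mathrm{unf}(p)):At\to RC(F)K,\qquad \mathrm{unf}(\mathrm{sat}(p)):At\to C(RF)K.$$

To describe their kernels, let $S$ be a relation on atoms. Write $\alpha\,S^\nu\beta$ if $\alpha=\nu Z.A$ and $\beta=\nu Z.B$ for some $Z$ and some $A\,S\,B$. A relation lifts to finite sets by requiring every member of either set to be related to a member of the other. Let $\widehat S$ be the result of lifting $S^\nu$ twice.

**Definition 2.** A relation $S$ is a *bisimulation* if $A\,S\,B$ implies $\kappa A=\kappa B$ and $p(A)\,\widehat S\,p(B)$. Let $\sim$ be the greatest bisimulation, and $\simeq$ the greatest bisimulation closed under substitution. Write $A\approx B$ if $A\theta\sim B\theta$ for every $\theta$.

Given a finite set $Y$ of variables, call $A$ an *opening* of $\alpha$ on $Y$ if $\alpha=\nu Y.A$.

**Lemma 1.** Let $S$ be equivariant.

1. Suppose that $\alpha$ and $\beta$ each use at most $e$ bound variables, and that $Y$ consists of at least $2e$ variables free in neither. Then $\alpha\,S^\nu\beta$ if and only if they have $S$-related openings on $Y$. In that case every opening of either is related to an opening of the other.
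2. If $S$ is an equivalence, so are $S^\nu$ and $\widehat S$.
3. If $\alpha\,S^\nu\beta$, then $\alpha\theta\,(S\theta)^\nu\,\beta\theta$, where $S\theta=\{(A\theta,B\theta):A\,S\,B\}$.

*Proof.* Given witnesses $\nu Z.A$ and $\nu Z.B$, at most $2e$ members of $Z$ are used. A permutation fixing the free variables moves them into $Y$. The permutations of $Y$ act transitively on the openings of each bound atom, which proves (1). For transitivity in (2), use one $Y$ for all three bound atoms. For (3), choose $Y$ away from the variables moved or introduced by $\theta$. ∎

The closure of a bisimulation under permutations is a bisimulation. By Lemma 1(2), so is the equivalence generated by an equivariant bisimulation. Thus $\sim$, $\approx$ and $\simeq$ are equivariant equivalences, and ${\simeq}\subseteq{\approx}\subseteq{\sim}$.

**Proposition 1.** The kernels of $\mathrm{unf}(p)$, $\mathrm{sat}(\mathrm{unf}(p))$ and $\mathrm{unf}(\mathrm{sat}(p))$ are $\sim$, $\approx$ and $\simeq$ respectively.

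*Proof.* For $h:At\to X$ natural in injections, let $A\,S_h\,B$ mean that $h_nA=h_nB$ for some $n$. By the description of the colimit, $\int h$ has kernel $S_h^\nu$, and so $Fh$ has kernel $\widehat{S_h}$. If $h$ is a map of $(K\times F-)$-coalgebras, $S_h$ is therefore a bisimulation. Conversely, $\langle\kappa,p\rangle$ descends to $At/{\sim}$, so the map into the final coalgebra $C(F)K$ factors through that quotient. This proves the first claim, and the second follows from the formula for saturation.

For the third, argue in the same way in $[\mathcal L_\Sigma^{op},Set]$. For a coalgebra map $h$, naturality makes $S_h$ closed under substitution, and the identity component of $\mathrm{sat}(p)$ shows that it is a bisimulation. Conversely, $At/{\simeq}$ is a functor on $\mathcal L_\Sigma^{op}$, to which every component $A\mapsto p(A\theta)$ descends. ∎

Example 1 rests on the following observation, a form of the device known as Defender's forcing [14].

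**Lemma 2.** One has $\{\{u,a\},\{v,b\}\}=\{\{u,b\},\{v,a\}\}$ if and only if $u=v$ or $a=b$.

*Proof.* If the sets are equal, then either $\{u,a\}=\{u,b\}$, giving $a=b$, or $\{u,a\}=\{v,a\}$, giving $u=v$. The converse is immediate. ∎

In Choice, every $t$ satisfies $u(t)\sim v(t)$ or $a(t)\sim b(t)$, but neither $u(x)\simeq v(x)$ nor $a(x)\simeq b(x)$ holds. Applying Lemma 2 to equivalence classes proves the claims of Example 1.

The difference disappears when there are no existential variables and labels distinguish siblings.

**Proposition 2.** Suppose that $P$ has no existential variables and that, for each $A$, the map $\kappa$ is injective on the atoms occurring in $p(A)$. Then ${\approx}={\simeq}$.

*Proof.* We show that $\approx$ is a bisimulation. Let $A\approx B$. Since $A\sim B$, it suffices to prove $A'\approx B'$ whenever $A'$ and $B'$ occur in $p(A)$ and $p(B)$ and have the same label. By laxness, $A'\theta$ occurs in $p(A\theta)$, so it is $\sim$-related to an atom in $p(B\theta)$. That atom has the label of $B'\theta$, which also occurs in $p(B\theta)$, so it is $B'\theta$. ∎

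## 3. Saturating first: marked coinductive trees

**Definition 3.** A head is *flat* if it has the form $r(x_1,\dots,x_k)$ or $q(f(x_1,\dots,x_k))$, with $k\ge0$ and distinct variables. A program is *flat* if all its heads are. It is *regular* if, in addition, all predicates are unary and every body atom has the form $q(x)$ with $x$ a variable of the head.

For the rest of this section and the next, $P$ is flat.

**Lemma 3.** One has $p(A\theta)=p(A)\theta$ unless $A=q(x)$ for a variable $x$ such that $x\theta$ is not a variable.

*Proof.* Whether a flat head matches an atom depends only on its predicate and, in the unary case, on the root symbol of its argument, if there is one. Outside the stated exception, $\theta$ changes neither. ∎

We now record how the exceptional atoms respond to substitution. Let $Q$ be the set of unary predicates.

**Definition 4.** A *marking* is an equivalence $E$ on $Q\cup\{*\}$. A predicate is *marked* if it is not $E$-related to $*$. Put $m_E(q(x))=([q]_E,x)$ when $q$ is marked and $x$ is a variable, and put $m_E(A)=*$ for all other atoms. Let $\sim_E$ be the greatest bisimulation that relates only atoms with equal $m_E$.

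As before, $\sim_E$ is an equivariant equivalence. It is closed under all renamings, since by Lemmas 1(3) and 3 its closure is a bisimulation that respects $m_E$. If $E$ has one class, then ${\sim_E}={\sim}$.

For $f\in\Sigma$, let $\theta_f=[f(\vec y)/x]$, where $x,\vec y$ are distinct variables. By equivariance their choice will not matter. Define a refinement $E'$ of $E$ as follows.

* A predicate $q$ is unmarked in $E'$ if and only if it is unmarked in $E$ and, for all $f$,
$$p(q(x)\theta_f)\ \widehat{\sim_E}\ p(q(x))\theta_f. \tag{1}$$
* Two predicates $q,q'$ marked in $E'$ are $E'$-related if and only if $q\,E\,q'$ and, for all $f$,
$$q(x)\theta_f\sim_E q'(x)\theta_f. \tag{2}$$

**Theorem 1.** Let $P$ be flat. Starting from the marking with one class, the operation $E\mapsto E'$ reaches a fixed point after at most $|Q|$ steps. At that fixed point, ${\simeq}={\sim_E}$.

*Proof.* A partition of $Q\cup\{*\}$ can be strictly refined at most $|Q|$ times.

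We first show that ${\simeq}\subseteq{\sim_E}$ implies ${\simeq}\subseteq{\sim_{E'}}$. It suffices to take $q(x)\simeq B$ with $q$ marked in $E'$, and to prove that $B=q'(x)$ with $q\,E'\,q'$.

If $q$ is marked in $E$, the hypothesis gives $B=q'(x)$ with $q\,E\,q'$, and $q'$ is marked in both $E$ and $E'$. Otherwise (1) fails for some $f$. Since $\simeq$ is a bisimulation closed under substitution,

$$p(q(x)\theta_f)\ \widehat{\simeq}\ p(B\theta_f)\qquad\text{and}\qquad p(q(x))\theta_f\ \widehat{\simeq}\ p(B)\theta_f.$$

So $p(B\theta_f)$ and $p(B)\theta_f$ are not related by $\widehat{\sim_E}$. By Lemma 3, $B=q'(x)$, and $q'$ fails (1), so it is marked in $E'$. Also $m_E(B)=m_E(q(x))=*$, so $q\,E\,q'$. In both cases (2) holds because $\simeq$ is closed under substitution. Hence $q\,E'\,q'$.

It remains to show that $\sim_E$ is closed under substitution when $E'=E$. Let $S$ consist of the pairs $(A\theta,B\theta)$ with $A\sim_E B$ and $\theta=[f(\vec y)/x]$, for any $f$ and any distinct $x,\vec y$. Let $T$ be the equivalence generated by $S$ and $\sim_E$. It is equivariant. Consider a pair in $S$.

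If $A=q(x)$ with $q$ marked, then $B=q'(x)$ with $q\,E\,q'$, and $A\theta\sim_E B\theta$ by (2). Otherwise neither $A$ nor $B$ has this form, so $\theta$ leaves their marks unchanged. Their labels remain equal by naturality. By (1) and Lemmas 1(3) and 3,

$$p(A\theta)\ \widehat{\sim_E}\ p(A)\theta\ \ \widehat S\ \ p(B)\theta\ \widehat{\sim_E}\ p(B\theta).$$

Since $\widehat T$ is an equivalence, $T$ is a bisimulation that respects marks. Thus $S\subseteq{\sim_E}$. On any given pair of atoms, an arbitrary substitution acts as a sequence of such $\theta$ followed by a renaming. So $\sim_E$ is closed under substitution, and ${\sim_E}\subseteq{\simeq}$. ∎

## 4. Lax semantics for flat programs: first-order grammars

Put $\Phi_0(n)=n+1$ and $\Phi_{k+1}(n)=\Phi_k^{\,n+1}(n)$. A quantity is *Ackermannian* in an input size $m$ if it is at most $\Phi_{\psi(m)}(\psi(m))$ for a fixed primitive recursive $\psi$. The class Ackermann consists of the problems decidable in Ackermannian time [15].

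Every primitive recursive function is bounded on positive arguments by some $\Phi_k$. Moreover $\Phi_a(\Phi_a(a))\le\Phi_{a+1}(a+1)$. So Ackermannian quantities remain Ackermannian under primitive recursive functions, and under $\Phi_k$ with $k$ primitive recursive in $m$.

A *first-order grammar* $\mathcal G$ is a finite set of rules $G(\xi_1,\dots,\xi_k)\xrightarrow{a}U$. Here $G$ is a ranked nonterminal, $a$ is an action, and $U$ is a finite term in the distinct variables $\xi_1,\dots,\xi_k$. The rules act at the root of *regular* terms, meaning possibly infinite terms with finitely many distinct subterms. The *size* of a tuple of terms is its number of distinct subterms. Following [6], each variable has a loop labelled by an action of its own.

Write $\equiv$ for bisimilarity of terms and $\equiv_k$ for its $k$-step approximation. If $U\not\equiv V$, let $\mathrm{el}(U,V)$ be the greatest $k$ with $U\equiv_kV$. We use the following published result.

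**Theorem 2** ([6, Theorem 7]; [7, Theorem 3 and Section 5]). For each grammar $\mathcal G$ there is a number $M$, Ackermannian in the size of $\mathcal G$, such that all regular terms $U\not\equiv V$ satisfy
$$\mathrm{el}(U,V)\le M\cdot\mathrm{size}(U,V)^2.$$

We take $M$ to be at least $2$ and at least the size of $\mathcal G$. Then each term has at most $M$ transitions, and a transition increases size by at most $M$. Bisimilarity can be tested in time elementary in $M$ and the size of the terms.

We translate $(P,\kappa,E)$ into a grammar in two stages. First, extend $\Sigma$ to $\Sigma^+$ by a constant $\mathsf o$ and a unary symbol $\mathsf n$. Let $t^\circ$ be the ground term obtained from $t$ by replacing each $x_i$ by $\mathsf n^{i-1}(\mathsf o)$, and similarly for atoms. Let $e$ bound the number of existential variables in a clause. Using new predicates and pairwise distinct action names, give ground $\Sigma^+$-atoms the following transition rules.

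1. For $f\in\Sigma^+$: $\ \mathsf{show}(f(\vec x))\xrightarrow{f}\mathsf{stop}$ and $\mathsf{show}(f(\vec x))\xrightarrow{i}\mathsf{show}(x_i)$.
2. If $\kappa(r(\vec x))=o(t_1,\dots,t_m)$: $\ r(\vec x)\xrightarrow{o}\mathsf{stop}$ and $r(\vec x)\xrightarrow{i}\mathsf{show}(t_i)$.
3. For marked $q$: $\ q(\mathsf o)\xrightarrow{[q]_E}\mathsf{show}(\mathsf o)$ and $q(\mathsf n(x))\xrightarrow{[q]_E}\mathsf{show}(\mathsf n(x))$.
4. For a clause $c=(H\gets B_1,\dots,B_k)$ with head variables $\vec x$, and new variables $\vec y=y_1,\dots,y_{2e}$:
$$H\xrightarrow{\rm or}c(\vec x),\qquad c(\vec x)\xrightarrow{\rm and}c_j(\vec x,\mathsf o,\dots,\mathsf o),$$
$$c_j(\vec x,\vec y)\xrightarrow{{\rm inc}_i}c_j(\vec x,y_1,\dots,\mathsf n(y_i),\dots,y_{2e}),\qquad c_j(\vec x,\vec y)\xrightarrow{\rm go}B_j\iota,$$
where $\iota$ ranges over the injections of the existential variables of $c$ into $\vec y$.

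These rules allow any variables to be chosen as existential ones. Freshness need not be enforced, because $\sim_E$ is closed under renaming.

**Lemma 4.** One has $A\sim_E B$ if and only if $A^\circ$ and $B^\circ$ are bisimilar under these rules.

*Proof.* Two $\mathsf{show}$ states are bisimilar exactly when their arguments are equal. So rules 2 and 3 test precisely the equality of labels and marks. Also, a head of $P$ matches $A^\circ$ exactly when it matches $A$. A state $c(\vec t^{\,\circ})$ represents an instance of the body of $c$, and $c_j(\vec t^{\,\circ},\vec w^{\,\circ})$, for variables $\vec w$, represents its $j$th bound atom.

Let $S$ relate atoms whose codes are bisimilar. Matching an or-move and then an and-move gives bisimilar states representing two bound atoms. The inc-moves are deterministic, so they can take both states to the codes of the same $2e$ distinct fresh variables. Matching a go-move then gives $S$-related openings. Thus $S$ is a bisimulation that respects marks.

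Conversely, take the union of the following relations:

* the identity;
* the codes of $\sim_E$-related atoms;
* the pairs of clause states whose bodies are related by the lifting of $\sim_E^\nu$;
* the pairs $c_j(\vec t^{\,\circ},\vec w^{\,\circ})$, $c'_{j'}(\vec u^{\,\circ},\vec w^{\,\circ})$, with the same variables $\vec w$, whose bound atoms are related by $\sim_E^\nu$.

All moves other than go-moves are matched by definition. For go-moves, Lemma 1(1) matches the openings on $2e$ distinct fresh variables $\vec y$. Applying the renaming $[\vec w/\vec y]$ preserves $\sim_E$ and gives exactly the targets of the go-moves. ∎

For the second stage, replace each rule with left side $q(x)$ by its instances with left sides $q(f(\vec x))$, for $f\in\Sigma^+$. Let $q_1,\dots,q_N$ be all the unary predicates, old and new. Translate each term $t$ into an $N$-tuple $\langle t\rangle$ of grammar terms. A variable becomes a tuple of $N$ grammar variables of its own, and

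$$\langle f(t_1,\dots,t_k)\rangle_i=G_{i,f}(\langle t_1\rangle,\dots,\langle t_k\rangle).$$

For atoms, put $\langle q_i(t)\rangle=\langle t\rangle_i$, and put $\langle r(\vec t\,)\rangle=G_r(\langle t_1\rangle,\dots,\langle t_k\rangle)$ if $r$ is not unary. Every rule $H\xrightarrow aB$ becomes a grammar rule $\langle H\rangle\xrightarrow a\langle B\rangle$, since $\langle H\rangle$ is a nonterminal applied to distinct variables.

**Proposition 3.** This grammar is computable in elementary time, and $A\sim_E B$ if and only if $\langle A^\circ\rangle\equiv\langle B^\circ\rangle$.

*Proof.* There are at most exponentially many rules, each of at most exponential size. The translation commutes with substitution. For a ground atom $A$, the root of $\langle A\rangle$ determines which left sides match $A$. So the transitions of $\langle A\rangle$ are exactly the translations of those of $A$, and Lemma 4 applies. ∎

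## 5. Unfolding first: bounding the substitutions

Fix a grammar, with $M$ as above. We need three facts about regular terms, all going back to [5, 6].

* **(G1)** For $k\le\omega$, if $U\equiv_kV$ then $U\sigma\equiv_kV\sigma$, and if $\sigma\equiv_k\sigma'$ pointwise then $U\sigma\equiv_kU\sigma'$ [6, Proposition 3].
* **(G2)** Suppose $\mathrm{el}(U,V)=k<\omega$ and $U\sigma\equiv V\sigma$. Then there are a variable $\xi$ and a term $W\ne\xi$, each reachable from $U$ or $V$ in at most $k$ steps, with $\xi\sigma\equiv W\sigma$ [6, Lemma 4].
* **(G3)** For $W\ne\xi$, let $\mu\xi.W$ be obtained from the graph of $W$ by redirecting every edge into $\xi$ to the root. It omits $\xi$ and is no larger than $W$. If $\xi\sigma\equiv W\sigma$, then $\xi\sigma\equiv(\mu\xi.W)\sigma$.

The last assertion is trivial if $W$ is a variable. Otherwise put $W'=\mu\xi.W$. If $\xi\sigma\equiv_kW'\sigma$, then (G1), applied to the successors of $W$, gives $\xi\sigma\equiv W\sigma\equiv_{k+1}W[W'/\xi]\sigma=W'\sigma$. Now use induction on $k$.

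We shall shorten one branch of a substitution while leaving the subterms beside it fixed. Those subterms may be arbitrarily large, so we represent each by a single variable. Fix *unknowns* $z_1,\dots,z_N$, and a *parameter* $\pi_D$ for each closed regular term $D$. A *point* $\sigma$ assigns closed regular terms to the unknowns and assigns $D$ to $\pi_D$. An *equation* $U=V$ is a pair of regular terms in unknowns and parameters. It *holds* at $\sigma$ if $U\sigma\equiv V\sigma$.

**Lemma 5.** There is a monotone primitive recursive function $g$, independent of the grammar, with the following property. Let $\varepsilon$ be an equation of size at most $s$ that fails at some point. Then there is a list of at most $g(M,s)$ equations $z=W$ such that:

1. $z$ is an unknown of $\varepsilon$, and the unknowns of $W$ occur in $\varepsilon$ and differ from $z$;
2. $W$ has size at most $g(M,s)$;
3. wherever $\varepsilon$ holds, some member of the list holds.

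*Proof.* We use induction on the number of parameters in $\varepsilon$. Write $\varepsilon$ as $U=V$. By (G1), $U\not\equiv V$, so $\mathrm{el}(U,V)\le k$, where $k=Ms^2$.

Let $\mathcal D$ consist of the equations $\xi=\mu\xi.W$, where $\xi$ occurs in $\varepsilon$ and $W\ne\xi$ is reachable from $U$ or $V$ in at most $k$ steps. There are at most $2sM^{k+1}$ of them. Their right sides have size at most $s'=s+kM$ and use only variables of $\varepsilon$. By (G2) and (G3), some member of $\mathcal D$ holds wherever $\varepsilon$ does.

Suppose first that $\mathcal D$ contains an equation $\pi_D=W$ that holds at every point. Then $\varepsilon[W/\pi_D]$ holds at the same points as $\varepsilon$. It has fewer parameters, no new unknowns, and size at most $s+s'$. The induction hypothesis applies to it and supplies the list.

Otherwise, keep the members of $\mathcal D$ whose left side is an unknown. Treat each remaining member $\pi_D=W$ as follows, with $z'$ a new variable.

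* Suppose $W\equiv W[z'/z]$ for every unknown $z$. By (G1), changing the value of one unknown does not change the bisimilarity class of $W\sigma$. So the equation has the same truth value at all points. It does not hold everywhere, hence it holds nowhere, and we discard it.
* Suppose $W\not\equiv W[z'/z]$ for some unknown $z$. Then $\mathrm{el}(W,W[z'/z])\le\ell$, where $\ell=M(2s')^2$. If $z$ were not reachable from $W$ within $\ell$ steps, the two terms would match each other for $\ell+1$ steps. So $W\xrightarrow{w}z$ for a word $w$ of length at most $\ell$. Wherever the equation holds, $D\equiv W\sigma\xrightarrow wz\sigma$, so $z\sigma\equiv D'$ for some $D'$ with $D\xrightarrow wD'$. We replace the equation by the at most $M^\ell$ equations $z=\pi_{D'}$.

The resulting list satisfies (1) and (3), and its length and sizes are elementary in $M$ and $s$. The induction step is taken at most $s$ times, and each use increases the size polynomially in $M$ and the current size. This gives a primitive recursive $g$. ∎

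**Lemma 6.** There is an absolute constant $c$ with the following property. Let $\varepsilon_1,\dots,\varepsilon_h$ be equations, with $\varepsilon_i$ of size at most $si$. Suppose that, for each $i$, there is a point $\sigma_i$ at which $\varepsilon_1,\dots,\varepsilon_{i-1}$ hold and $\varepsilon_i$ fails. Then
$$h\le\Phi_{c+N+1}(M+N+s).$$

*Proof.* A *cell* is a substitution $\tau$ that sends each unknown to a regular term in unknowns and parameters. Its *dimension* is the number of unknowns occurring in those terms. It *contains* $\sigma$ if $z\sigma\equiv z\tau\sigma$ for every unknown $z$. At such a point, an equation $\varepsilon$ holds exactly when $\varepsilon\tau$ does.

We construct finite families $\mathcal F_i$ of cells covering $\sigma_i,\dots,\sigma_h$, starting with the identity cell alone. Given $\mathcal F_i$, choose a member $\tau$ containing $\sigma_i$. The equation $\varepsilon_i\tau$ fails at $\sigma_i$, so Lemma 5 supplies a list of equations $z=W$. Obtain $\mathcal F_{i+1}$ by replacing $\tau$ with the cells $\tau[W/z]$. Each has smaller dimension than $\tau$. If $j>i$ and $\tau$ contains $\sigma_j$, then $\varepsilon_i\tau$ holds at $\sigma_j$. So does some $z=W$ on the list, and then $\tau[W/z]$ contains $\sigma_j$.

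List the numbers of cells of dimensions $N,N-1,\dots,0$ in $\mathcal F_i$. These vectors in $\mathbb N^{N+1}$ decrease lexicographically with $i$. If $B$ bounds $M$, $s$, $i$ and the number and sizes of the cells at stage $i$, then $B+1+g(B,B^2+B)$ bounds them at stage $i+1$. Choose $c$ so that this expression is at most $\Phi_c(B)$ for all $B\ge1$. At the first stage, $B=M+N+s$ is such a bound.

We finish with a standard estimate. Suppose that $v_0,\dots,v_{L-1}$ decreases lexicographically in $\mathbb N^d$ and that the entries of $v_j$ are at most $\Phi_c^{\,j}(B)$. We claim that $\Phi_c^{\,L}(B)\le\Phi_{c+d}(B)$. For $d=0$ we have $L\le1$. For $d>0$, the first coordinate cuts the sequence into at most $B+1$ blocks. Applying the claim for $d-1$ to each block in turn gives the bound $\Phi_{c+d-1}^{\,B+1}(B)=\Phi_{c+d}(B)$. Since $h\le\Phi_c^{\,h}(B)$, the lemma follows. ∎

**Definition 5.** A *top-down translation* with $N$ states assigns to each $f\in\Sigma$ of arity $k$ an $N$-tuple $T_f$ of finite grammar terms in $kN$ variables. Suppose also given a possibly infinite set of *leaves*, each with an $N$-tuple of closed grammar terms as its value. Values extend to $\Sigma$-terms over the leaves by
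$$\mathrm{val}(f(t_1,\dots,t_k))=T_f(\mathrm{val}(t_1),\dots,\mathrm{val}(t_k)).$$

**Theorem 3.** Fix a grammar, a top-down translation, and terms $U,V$ in $nN$ variables. If there are $t_1,\dots,t_n$ with

$$U(\mathrm{val}(t_1),\dots,\mathrm{val}(t_n))\not\equiv V(\mathrm{val}(t_1),\dots,\mathrm{val}(t_n)),$$

then there are such terms whose height is Ackermannian in the size of the grammar, the tuples $T_f$, and $U,V$. The bound does not depend on the leaves or their values.

*Proof.* Choose such a tuple with the fewest occurrences of symbols of $\Sigma$. Let $b_1,\dots,b_h$ be the subterm occurrences along a branch of one of its members, starting at the root. Let $\sigma_i$ assign $\mathrm{val}(b_i)$ to the unknowns.

Form $\varepsilon_i$ from $U=V$ by substituting the tuples $T_f$ along the branch above $b_i$, and the unknowns for the value of $b_i$. Use parameters for the values of all subterms beside the branch and of the other members of the tuple. Each step down the branch adds at most the size of one $T_f$. So $\varepsilon_i$ has size at most $si$, with $s$ linear in the size of the data.

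The equation $\varepsilon_i$ fails at $\sigma_i$. For $j>i$, replacing $b_i$ by $b_j$ gives a tuple with fewer symbols, so by minimality $\varepsilon_i$ holds at $\sigma_j$. Lemma 6 gives $h\le\Phi_{c+N+1}(M+N+s)$, which is Ackermannian. ∎

**Corollary 1.** The following problem is Ackermann-complete. Given a first-order grammar and two total deterministic top-down tree transducers whose outputs are closed terms of that grammar, are their outputs bisimilar on every input tree?

*Proof.* The states of the two transducers together form a top-down translation with no additional leaves. By Theorem 3 it suffices to test the inputs of Ackermannian height, using Theorem 2. Transducers with constant output give the bisimilarity problem for finite closed terms, which is Ackermann-hard by the reduction in [8]. ∎

## 6. Complexity of the three equivalences

In each decision problem, the input consists of a signature, a program, a labelling and two atoms.

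**Theorem 4.** For flat programs, $\sim$, $\approx$ and $\simeq$ are in Ackermann. For regular programs, $\sim$ and $\simeq$ are decidable in polynomial time.

*Proof.* Proposition 3 and Theorem 2 decide every $\sim_E$, and in particular $\sim$, in Ackermannian time. By Lemma 1(1), one refinement $E\mapsto E'$ needs at most exponentially many tests of $\sim_E$ on atoms of polynomial size. So Theorem 1 gives the same bound for $\simeq$.

For $A\approx B$, use the grammar of Proposition 3 with the one-class marking. The assignment $\mathrm{val}(t)=\langle t^\circ\rangle$ is a top-down translation whose leaves are the logic variables. Apply Theorem 3 with $U=\langle A\rangle$ and $V=\langle B\rangle$. It shows that we need only test $A\theta\sim B\theta$ for $\theta$ of Ackermannian height. By equivariance, the variables introduced by $\theta$ may be taken to form an initial segment of $x_1,x_2,\dots$. There are then Ackermannianly many tests, all in the same grammar, each taking time elementary in $M$ and its size.

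In a regular program, every atom reachable from $q(t)$ has the form $q'(t')$ with $t'$ a subterm of $t$, and no variable is bound. So $\sim_E$ can be decided by computing a greatest fixed point on polynomially many pairs of atoms. Each refinement in Theorem 1 needs only polynomially many such tests. ∎

A *reset machine* has finitely many control states and finitely many counters over $\mathbb N$. Each transition increments a counter, decrements a nonzero counter, or resets a counter to zero. Whether a state $s_f$ is reachable from a state $s_0$ with all counters initially zero is Ackermann-hard [16]. As in [8], we represent a counter by the difference of two lengths.

**Theorem 5.** For regular programs, $\approx$ is Ackermann-hard. This holds even for the trivial labelling, function symbols of arity at most one, and programs all of whose coinductive trees are finite. For flat programs, $\sim$ and $\simeq$ are also Ackermann-hard.

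*Proof.* Given a reset machine, let $\Sigma$ consist of a constant $\mathsf{nil}$ and a unary symbol for each transition $\delta$. For each counter $i$, take the clauses $a_i'(x)\gets a_i(x)$ and $b_i'(x)\gets b_i(x)$. For each $i$ and $\delta$, add one clause with head $a_i(\delta(x))$ and one with head $b_i(\delta(x))$, with the following bodies.

| effect of $\delta$ on counter $i$ | body for $a_i(\delta(x))$ | body for $b_i(\delta(x))$ |
|---|---|---|
| none | $a_i(x)$ | $b_i(x)$ |
| increment | $a_i'(x)$ | $b_i(x)$ |
| decrement | $a_i(x)$ | $b_i'(x)$ |
| reset | $a_i(x)$ | $a_i(x)$ |

For each state $s$, take predicates $u_s$ and $v_s$, and add the fact $u_{s_0}(\mathsf{nil})\gets$. If $\delta$ goes from $s$ to $s'$ and is not a decrement, add

$$u_{s'}(\delta(x))\gets u_s(x),\qquad v_{s'}(\delta(x))\gets v_s(x).$$

If it decrements counter $i$, add instead

$$\begin{aligned}
u_{s'}(\delta(x))&\gets u_s(x),a_i(x), &\qquad v_{s'}(\delta(x))&\gets u_s(x),b_i(x),\\
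u_{s'}(\delta(x))&\gets v_s(x),b_i(x), & v_{s'}(\delta(x))&\gets v_s(x),a_i(x).
\end{aligned}$$

The program is regular. Its coinductive trees are finite, because the argument shrinks at least once in every two steps.

Every term has the form $t=\delta_m(\cdots\delta_1(t_0)\cdots)$, where $t_0$ is $\mathsf{nil}$ or a variable. The trees of $a_i(t)$ and $b_i(t)$ are finite chains, so these atoms are $\sim$-related exactly when the chains have equal length. If $\delta_1\cdots\delta_m$ is a run from the initial configuration, the table shows that the difference of the lengths, counted in clause applications, is the final value of counter $i$.

We claim that $u_s(t)\not\sim v_s(t)$ if and only if $t_0=\mathsf{nil}$ and $\delta_1\cdots\delta_m$ is such a run ending in $s$. This is clear for $m=0$. For the induction step, consider $u_{s'}(\delta(t))$ and $v_{s'}(\delta(t))$. If $\delta$ does not end in $s'$, no clause matches either atom. If $\delta$ goes from $s$ to $s'$ and is not a decrement, they are inequivalent exactly when $u_s(t)\not\sim v_s(t)$. If it decrements counter $i$, Lemma 2 shows that they are inequivalent exactly when both $u_s(t)\not\sim v_s(t)$ and $a_i(t)\not\sim b_i(t)$. This says that the run so far is valid, ends in $s$, and leaves counter $i$ nonzero. The claim follows.

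Hence $u_{s_f}(x)\approx v_{s_f}(x)$ exactly when $s_f$ is unreachable.

For the last assertion, which is essentially the result of [8], add nullary predicates $k$ and $k_\delta$, each with a label of its own. Give all other atoms one further common label. Add the flat clauses

$$l(x)\gets l(\delta(x)),k_\delta,\qquad l(x)\gets u_{s_f}(x),k,$$
$$r(x)\gets r(\delta(x)),k_\delta,\qquad r(x)\gets v_{s_f}(x),k.$$

The labels force corresponding clauses to be matched. So $l(\mathsf{nil})\sim r(\mathsf{nil})$ exactly when $u_{s_f}(t)\sim v_{s_f}(t)$ for all ground $t$. Without existential variables, the restriction of $\sim$ to ground atoms is a bisimulation closed under substitution. The three equivalences therefore agree on this pair. ∎

**Corollary 2.** There is no primitive recursive bound, in the size of a regular program, on the least height of a term $t$ with $q(t)\not\sim q'(t)$, when such a term exists. This holds for the trivial labelling.

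*Proof.* Such a bound and the polynomial test for $\sim$ would solve the instances in Theorem 5 in primitive recursive time. No Ackermann-hard problem has such an algorithm [15]. ∎

Finally, standard simulations explain the restrictions in Definition 3.

**Proposition 4.** All three equivalences are undecidable, even for ground atoms and programs without existential variables, if flat heads are supplemented by heads of any one of the forms
$$r(x,x),\qquad r(f(\vec x),y),\qquad q(g(f(\vec x),y)).$$

*Proof.* Let $P$ have no existential variables, and let it have nullary predicates $\mathsf{start}$ and $\mathsf{halt}$, with no clause for the latter. Take two copies of $P$ with disjoint predicates, add the fact $\mathsf{halt}_1\gets$, and let the labelling forget the index of the copy. A bisimulation can pair only copies of the same atom. So $\mathsf{start}_1\sim\mathsf{start}_2$ exactly when $\mathsf{halt}$ does not occur in the coinductive tree of $\mathsf{start}$. As above, the three equivalences agree on this pair.

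For the first form, take an instance $(u_i,v_i)$ of Post's correspondence problem, with letters read as unary symbols. Use the clauses
$$\mathsf{start}\gets r(u_i(\mathsf{nil}),v_i(\mathsf{nil})),\qquad r(x,y)\gets r(u_i(x),v_i(y)),\qquad r(x,x)\gets\mathsf{halt}.$$
Then $\mathsf{halt}$ occurs exactly when the instance has a solution.

For the second form, represent the states of a two-counter machine by binary predicates on numerals. Flat clauses increment a counter or exchange the two counters. The heads $r(0,y)$ and $r(s(x),y)$ test and decrement the first counter. For the third form, write $r(g(t,t'))$ for $r(t,t')$ throughout this simulation. ∎

## 7. Conclusions and Further Work

The adjunction of Komendantskaya and Power allows saturation to be applied either to one step of a logic program or to its coinductive trees. The two choices give the same equivalence when there are no existential variables and labels distinguish siblings, but they differ in general. For flat programs, saturating first has the effect of a marking that can be computed by partition refinement. Unfolding first lets the matching of branches depend on the whole substitution, and this is enough to simulate reset counters inside a regular program. Substitutions of Ackermannian height then suffice to separate inequivalent atoms, and no primitive recursive bound does.

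Two questions remain open here. Our lower bound uses clauses such as $a_i'(x)\gets a_i(x)$, which consume no function symbol, and we do not know the exact complexity of $\approx$ for regular programs without them. Also, Proposition 4 does not cover heads such as $r(x,0)$, which test one argument against a constant. Lemma 3 fails for such heads, so an extension of Theorem 1 to them would need a richer notion of marking.
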